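# The Minimax Rate for the Width of a Personalized Dose Interval under Lipschitz Dose Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized dose interval is often summarized by one number, such as its average width or the average of an endpoint in a subgroup. Such a number might be expected to be much easier to estimate than the interval itself. We show that it is not, in the setting of Park, Chen and Yu (2023). The dose-probability curve is Lipschitz in the dose and crosses the target level transversally. The endpoints have Besov smoothness $\beta$ in $d$ covariates, the covariate distribution is regular, and the propensity score is bounded above and below. If the propensity score is either known or Lipschitz in the dose, every nontrivial bounded weighted average of the endpoints has minimax rate exactly
$$(N\log^2N)^{-\beta/(3\beta+d)}.$$
The entire interval can be learned in $L_1$ at rate $N^{-\beta/(3\beta+d)}$, so averaging gains only a logarithmic factor. Assuming that all individuals share the same width does not improve the rate for that width. For $\beta>1$, this last lower bound uses a covariate support with gaps, but its polynomial exponent also holds for uniform covariates.

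## 1 Introduction

Many treatments are meant to hold a measurement within a target range. Warfarin, for example, is dosed so that clotting is neither too fast nor too slow. A probability dose interval (PDI) lists the doses at which a patient with covariates $x$ reaches the target with probability at least $\alpha$ (Chen, Li and Yu, 2022). Park, Chen and Yu (2023) estimate its two endpoints jointly. For endpoints of smoothness $\beta$, they bound the squared $L_2$ error by $O_P(N^{-\beta/(2\beta+d)}+N^{-r_e-r_\mu})$, where $r_e$ and $r_\mu$ are the rate exponents of two nuisance estimators.

Their empirical conclusions concern simpler quantities. Both of their applications average the endpoints within subgroups and compare the resulting widths. Their Remark 2 also proposes a model in which the width is a single constant $w$. Their theorem gives these quantities the rate $N^{-\beta/(4\beta+2d)}+N^{-(r_e+r_\mu)/2}$. There appears to be much room for improvement. If the lower endpoint were known, finding $w$ would be a threshold problem with rate $N^{-1/3}$ (Kim and Pollard, 1990). Semiparametric theory suggests that a sufficiently smooth unknown endpoint should cost nothing extra.

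This paper determines how much improvement is possible. Under the assumptions of Section 2, with a propensity score that is known or Lipschitz in the dose, the minimax rate is
$$\varrho_N=(N\log^2N)^{-\beta/(3\beta+d)}$$
both for averages and for a common width. This is polynomially slower than $N^{-1/3}$ for every finite $\beta$, even in a randomized trial. The lower bound encodes the width in the parity of a local shift of the interval. The upper bound rests on a multiscale estimator of $\sin(g(0)/b)$ for a Lipschitz regression function $g$. With sample size $n$, the logarithm of its second moment is at most of order $1+(nb^3)^{-1/2}$, whereas a single bandwidth gives $(nb^3)^{-1}$. This saving produces the second logarithm.

Earlier results on functionals of boundaries point toward faster rates. For the boundary of a support, linear functionals are polynomially easier than the boundary itself (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). The average width is an integral over an upper level set of a regression function. For such integrals, Chen and Gao (2025) prove the lower bound $N^{-s/(2s+1)}$ when the regression is $s$-smooth in all its arguments, and attain it under further smoothness conditions. At $s=1$ their bound is $N^{-1/3}$. The PDI model differs in that only the endpoints, and not the regression function, are smooth in the covariates. Our exponent $\beta/(3\beta+d)$ is the classical one for recovering a whole boundary (Tsybakov, 1997; Mammen and Tsybakov, 1999). The closest warning about averaging is due to Banerjee, Durot and Sen (2019), who show that pooling isotonic estimators across subsamples can worsen the maximal risk. Their result concerns one procedure, while our lower bounds cover all estimators.

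Several of our tools are borrowed. Moment matching and polynomial approximation come from the theory of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Han, Jiao and Mukherjee, 2020), where the usual gain replaces $N$ by $N\log N$. Our parity priors resemble the dual polynomial of Špalek (2008). Covariate supports with gaps appear in the lower bounds of Kennedy et al. (2024). The estimator uses the Poisson product formula for exponentials (see Beskos et al., 2006) and signed weights as in quasiprobability sampling (Pashayan, Wallman and Bartlett, 2015).

## 2 Preliminary

We observe $N$ independent copies of $O=(R,A,X)\sim P$. The covariate $X$ has support $\mathcal X\subseteq[0,1]^d$, the dose is $A\in[0,1]$, and $R\in\{0,1\}$ indicates that the outcome is in the target range. Let $e^*(a\mid x)$ be the conditional density of the dose, and let $\mu^*(a,x)=P(R=1\mid A=a,X=x)$. Under consistency and unconfoundedness, $\mu^*$ is the causal dose-probability curve. Fix $\alpha\in(0,1)$ and $\beta>0$. We assume the following for all $x\in\mathcal X$, with fixed positive constants.

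**Assumption 1 (Positivity).** $c_e\le e^*(a\mid x)\le C_e$ for $a\in[0,1]$.

**Assumption 2 (Hormesis).** The function $\mu^*(\cdot,x)$ is $L$-Lipschitz, is below $\alpha-c_\mu$ at $0$ and $1$, and exceeds $\alpha+c_\mu$ somewhere. The set $\{a:\mu^*(a,x)\ge\alpha\}$ is an interval $[f_L^*(x),f_U^*(x)]$.

**Assumption 3 (Transversal Crossing).** We have $\mathfrak b\le f_L^*(x)$ and $f_L^*(x)+2\mathfrak b\le f_U^*(x)\le1-\mathfrak b$. Within distance $\mathfrak b$ of either endpoint, $\partial_a\mu^*$ exists and $|\partial_a\mu^*|\ge\underline L$.

**Assumption 4 (Besov Endpoints).** Each endpoint agrees on $\mathcal X$ with a function $f:\mathbb R^d\to[-B,B]$ such that $\|\nabla_y^rf\|_{L_1(\mathbb R^d)}\le B|y|^\beta$ for all $y$. Here $\nabla_y^r$ is the $r$th difference with step $y$, and $r=\lfloor\beta\rfloor+1$.

**Assumption 5 (Regular Covariates).** $X$ has a density bounded by $\bar p$, and $P(\|X-x\|_\infty\le t)\ge\underline p\,t^d$ for $0<t\le1$.

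Assumption 4 describes a ball in the space $\mathcal B^\beta_{1,\infty}$ used by Park et al. Overall, these are their distributional conditions with uniform constants, together with an upper bound on $e^*$ and a lower bound on covariate mass. The additions shrink the model, so our lower bounds also apply without them.

Put $c_0=\min(\alpha,1-\alpha)/2$. To keep the model from being degenerate, we take
$$c_e\le1\le C_e,\quad c_\mu<c_0,\quad L\ge3,\quad \underline L\le c_0,\quad \mathfrak b\le0.1,\quad B\ge1,\quad \bar p\ge2^d,\quad \underline p\le2^{-d}.$$

Let $\mathcal P$ be the resulting class. We consider two kinds of subclass and call them *regular*:

- $\mathcal P_e$, in which $e^*$ equals a known function $e$ satisfying Assumption 1 on $[0,1]^d$;
- $\mathcal P_{\rm Lip}$, in which $e^*$ is unknown and $L$-Lipschitz in $a$, with no smoothness in $x$.

For known measurable weights $v_L,v_U:[0,1]^d\to[-1,1]$, the target is
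$$\theta_v=E\{v_L(X)f_L^*(X)+v_U(X)f_U^*(X)\}.$$
The choice $v=(-1,1)$ gives the average width. Indicator weights give subgroup averages, up to division by the subgroup's probability. We say that $P$ has *constant width* $w$ if $f_U^*-f_L^*=w$ on $\mathcal X$.

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that do not depend on $N$ or $P$.

## 3 Methodology

We describe the method for the lower endpoint. The upper endpoint is treated in the same way, with the sign of the score reversed.

### 3.1 Local Scores

Partition $[0,1]^d$ into cubes $Q_j$ of side $h$, indexed by $j\in\{1,\dots,1/h\}^d$. Let $\widetilde Q_j$ be the concentric cube of side $3h$.

Reserve half of the sample for a final average. From the other half take a Poisson$(N/4)$ number of observations, returning the estimate $0$ if too few are available. Give each one a uniform label in $(\mathbb Z/3)^d$. Cube $j$ receives the observations with $X\in\widetilde Q_j$ and label $j \bmod 3$. Apart from an exponentially unlikely event, the cubes thus receive independent Poisson processes with intensities $n\mathsf P_j$, where
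$$n=3^{-d}Nh^d/4,\qquad \mathsf P_j=h^{-d}P(\,\cdot\,\cap\{X\in\widetilde Q_j\}).$$
A *subsample of size* $n'$ means an independent Poisson process with intensity $n'\mathsf P_j$, obtained by random splitting. We drop $j$ when the cube is fixed and write $\mathsf PF=\int F\,d\mathsf P$.

Let $\phi(x)\in\mathbb R^D$ list the monomials of degree less than $r$ in $(x-x_j)/h$, where $x_j$ is the center of $Q_j$. Scale it by a constant so that $|\phi|\le1$ on $\widetilde Q$. Let $\xi_L^{*\top}\phi$ and $\xi_U^{*\top}\phi$ be best $L_1(\widetilde Q)$ approximations of the extended endpoints, and put
$$\Delta=h^{-d}\int_{\widetilde Q}\big(|f_L^*-\xi_L^{*\top}\phi|+|f_U^*-\xi_U^{*\top}\phi|\big)\,dx .$$
We abbreviate $\xi_L^*$ to $\xi^*$.

Take $\Omega(a,x)=a(1-a)$, or $\Omega(a,x)=a(1-a)/e(a\mid x)$ in $\mathcal P_e$. The score with dose window $b$, and its mean, are
$$H_{\xi,b}(O)=\frac{\tau}{2b}\,\phi(X)\,\Omega(A,X)(R-\alpha)\,1\{|A-\xi^\top\phi(X)|\le b\},\qquad G_b(\xi)=\mathsf PH_{\xi,b}.$$
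The pilot estimator uses a subsample of size $n/2$ and minimizes
$$\frac2n\sum(\alpha-R)\,1\{\xi_L^\top\phi(X)\le A\le\xi_U^\top\phi(X)\}$$
over $(\xi_L,\xi_U)\in\Xi^2$, where $\Xi$ is a fixed finite set.

**Lemma 3.1.** *There are constants $\tau,\eta_0>0$, $\kappa\in(0,1/4]$, $C_1\ge1$ and a finite set $\Xi$ such that the following hold for every $P\in\mathcal P$ and every cube $Q_j$ meeting $\mathcal X$.*

*(i) If $|\xi-\xi^*|\le\mathfrak b/8$ and $b\le\mathfrak b/8$, then*
$$|\xi-G_b(\xi)-\xi^*|\le(1-3\kappa)|\xi-\xi^*|+C_1(b+\Delta),\qquad |G_b(\xi)|\le|\xi-\xi^*|+C_1(b+\Delta).$$

*(ii) For all $\xi$ and $b>0$, $\mathsf P|H_{\xi,b}|^2\le C_1/b$. In a regular class, also $|G_b(\xi)-G_{2b}(\xi)|\le C_1b$.*

*(iii) If $\Delta\le\eta_0$, the two pilot vectors are within $\mathfrak b/16$ of $\xi_L^*$ and $\xi_U^*$ with probability at least $1-C/n$.*

### 3.2 Estimation of a Sine below the Noise Level

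Iterating $\xi\mapsto\xi-G_b(\xi)$ with empirical scores reaches accuracy $n^{-1/3}$. At finer scales the noise exceeds the score. A bounded function of the score can nevertheless be estimated with small bias, at the price of a large variance.

**Lemma 3.2.** *Observe a Poisson process with intensity $n\mathsf P$, where $\mathsf P$ is a finite measure. Let $H_b$, $b>0$, be known bounded real functions with $\mathsf PH_b^2\le C_1/b$. Fix $\eta\in(0,1)$. For every $b>0$ and $0<\lambda\le1/b$, there is a real statistic $T$ with*
$$|ET-\sin(\lambda\mathsf PH_b)|\le\eta,\qquad ET^2\le\exp\{C(nb^3)^{-1}\}.$$
*If also $|\mathsf P(H_t-H_{2t})|\le C_1t$ for all $t>0$, there is a randomized statistic with the same bias bound and*
$$ET^2\le\exp\{C+C(nb^3)^{-1/2}\}.$$
*Here $C$ depends only on $C_1$ and $\eta$.*

We use the second statistic in the regular classes and the first otherwise.

### 3.3 Root Finding with Signed Weights

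If we could toss a $\pm1$ coin with mean $ET/2$, repeated tosses would reveal the score and the iteration could continue. We toss fair coins instead, and correct their distribution by an estimated likelihood ratio, which may be negative.

For a target accuracy $\epsilon$, set
$$K=(n\epsilon^3)^{-1/2},\quad \delta_\ell=\frac{\epsilon}{(1-\kappa)^{\ell}},\quad b_\ell=\frac{\kappa\delta_\ell}{2C_1},\quad \eta=\frac{\kappa}{12\sqrt D},\quad m_\ell=\lceil2\ell/\eta^2\rceil .$$
Let $\bar\ell$ be the largest index with $\delta_{\bar\ell}\le\mathfrak b/8$. Let $\ell_0$ be the smallest nonnegative index with $\delta_{\ell_0}\ge K^2\epsilon$.

**Algorithm 1 (one cube).**

1. Let $\xi_{\bar\ell}$ be the pilot estimate of $\xi^*$, and set $W=1$.
2. For $\ell=\bar\ell,\dots,1$, take a fresh subsample of size $n_\ell=n/(4\ell^2)$.
   - If $\ell>\ell_0$, set $\widehat G_\ell=n_\ell^{-1}\sum H_{\xi_\ell,b_\ell}(O)$.
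   - If $\ell\le\ell_0$, split the subsample into $Dm_\ell$ subsamples of equal size, $m_\ell$ for each coordinate. On each, compute $T$ for that coordinate of $H_{\xi_\ell,\cdot}$, with $b=b_\ell$ and $\lambda=1/(2\delta_\ell)$. Then draw an independent fair sign $\sigma$ and multiply $W$ by $1+\sigma T/2$. Set that coordinate of $\widehat G_\ell$ to $2\delta_\ell\arcsin(2\bar\sigma)$, where $\bar\sigma$ is the mean of its $m_\ell$ signs and $2\bar\sigma$ is first clipped to $[-\sin1,\sin1]$.
   - Project $\widehat G_\ell$ onto the ball of radius $2\delta_\ell$ about $0$, and subtract the result from $\xi_\ell$ to obtain $\xi_{\ell-1}$.
3. Return $\widehat\xi=\xi_{\ell_0}+W(\xi_0-\xi_{\ell_0})$.

The subsample sizes sum to less than $n$. Put $\widehat f_L=\widehat\xi_j^\top\phi_j$ on $Q_j$, and define $\widehat f_U$ likewise. The estimator $\widehat\theta_v$ is the average of $v_L\widehat f_L+v_U\widehat f_U$ over the reserved observations, clipped to $[-2,2]$. The functions $\widehat f_L$ and $\widehat f_U$ have large variance. They are meant to be averaged and should not be used as dose recommendations.

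## 4 Theoretical Properties

We begin with the lower bounds. The infima range over all estimators, including randomized ones.

**Theorem 1.** *Fix a propensity score $e$ satisfying Assumption 1. In each part there is $c>0$ such that the statement holds for all large $N$.*

*(a) Let $v$ be nonzero on a set of positive Lebesgue measure. Over the members of $\mathcal P_e$ with $X$ uniform on $[0,1]^d$,*
$$\inf_{\widehat\theta}\sup_PP(|\widehat\theta-\theta_v|\ge c\varrho_N)\ge1/3 .$$

*(b) There is a covariate distribution, depending on $N$, such that over the constant-width members of $\mathcal P_e$ with this covariate distribution,*
$$\inf_{\widehat w}\sup_PP(|\widehat w-w|\ge c\varrho_N)\ge1/3 .$$
*If $\beta\le1$, the uniform distribution can be used.*

*(c) For any $\beta>0$ and $\gamma>0$, over the constant-width members of $\mathcal P_e$ with $X$ uniform on $[0,1]^d$,*
$$\inf_{\widehat w}\sup_PP\big(|\widehat w-w|\ge cN^{-\beta/(3\beta+d)-\gamma}\big)\ge1/3 .$$

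The joint distribution of $(A,X)$ is known in all three parts, so confounding plays no role. In (a) and (b), each cube shifts the interval by an integer multiple of $\epsilon\asymp h^\beta$. A small ripple near the upper endpoint widens the interval after even shifts and narrows it after odd ones. Hiding the parity in all cubes requires matching $k\asymp\log N$ moments, with shifts of order up to $k\epsilon$. This succeeds when $Nh^d(k\epsilon)^3\le ck$, which gives $\epsilon\asymp\varrho_N$.

The next theorem shows that the bound is attained.

**Theorem 2.** *Let $\nu=1$ for a regular class and $\nu=2$ for $\mathcal P$. Take $1/h=\lceil(N\log^{2/\nu}N)^{1/(3\beta+d)}\rceil$ and $\epsilon=C_\star h^\beta$, with $C_\star$ a sufficiently large constant. Then, uniformly over the class and for all large $N$,*
$$\{E(\widehat\theta_v-\theta_v)^2\}^{1/2}\le C\,(N\log^{2/\nu}N)^{-\beta/(3\beta+d)} .$$

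The class $\mathcal P_{\rm Lip}$ contains $\mathcal P_e$ for $e\equiv1$, so the two theorems give the exact rate.

**Corollary 3.** *Over any regular class, $\inf_{\widehat\theta}\sup_PE|\widehat\theta-\theta_v|\asymp\varrho_N$ for every $v$ as in Theorem 1(a). Over the constant-width members of that class, $\inf_{\widehat w}\sup_PE|\widehat w-w|\asymp\varrho_N$.*

**Remark 1.** Choose $h\asymp N^{-1/(3\beta+d)}$ and $\epsilon\asymp h^\beta$ with $K\le1$. Then $\ell_0=0$ and no signs are drawn. Equations (1) and (3) below show that both endpoints are estimated in $L_1(P_X)$ at rate $N^{-\beta/(3\beta+d)}$ over $\mathcal P$. Reducing the target from two functions to one number therefore gains at most a factor of order $(\log N)^{2\beta/(3\beta+d)}$.

**Remark 2.** Further smoothness in the dose need not restore the one-dimensional rate. Suppose the first $s$ dose derivatives of $\mu^*$ are bounded by a sufficiently large constant. Section A.5 shows that the first assertion of Theorem 1(b) then holds with $\varrho_N$ replaced by
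$$(N\log^{1+1/s}N)^{-s/(2+1/s+d/\beta)}.$$
This is polynomially slower than $N^{-s/(2s+1)}$ whenever $d/\beta>(s-1)(2+1/s)$.

## 5 Concluding Remarks

Under Assumptions 1–5, with a known or dose-Lipschitz propensity score, the guarantee of Park et al. for widths and average endpoints improves to $\varrho_N$, with no nuisance term. It can be improved no further. The constant-width model makes the interval easier to interpret, but it does not lower the minimax rate for the width.

Two gaps remain. For an unknown propensity score with no smoothness, our bounds differ by a factor $(\log N)^{\beta/(3\beta+d)}$. For a constant width with uniform covariates and $\beta>1$, we determine the polynomial exponent but not the lower-order factor. In addition, Algorithm 1 uses $\beta$ and the constants of the model. Its purpose is to show that the lower bound is sharp, and we make no claim about its performance at practical sample sizes.

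## Appendix A: Proof

### A.1 Proof of Lemma 3.1

We use Whitney's inequality in its averaged form (Brudnyi, 1970; see DeVore, 1998). For a cube $Q$ of side $t$,
$$\inf_{\deg q<r}\|f-q\|_{L_1(Q)}\le Ct^{-d}\int_{\|y\|_\infty\le t}\|\nabla_y^rf\|_{L_1(Q)}\,dy .$$
The cubes $\widetilde Q_j$ have bounded overlap, so Assumption 4 gives
$$h^d\sum_j\Delta_j\le Ch^\beta. \tag{1}$$
A best approximation has $L_1$ norm at most twice that of its target. Hence $|\xi_L^*|$, $|\xi_U^*|$ and $\Delta$ are at most $C$.

Suppose $Q_j$ meets $\mathcal X$. In the coordinates $(x-x_j)/h$, the covariate marginal of $\mathsf P$ has density at most $\bar p$ and mass at least $\underline p$. By compactness, the volume of $\{|\xi^\top\phi|\le t\}$ in the rescaled cube tends to zero with $t$, uniformly over unit vectors $\xi$. Therefore
$$c|\xi|^2\le\mathsf P(\xi^\top\phi)^2\le C|\xi|^2. \tag{2}$$

Let $g(a,x)=\Omega(a,x)e^*(a\mid x)\{\mu^*(a,x)-\alpha\}$ for $a\in[0,1]$, and let $g=0$ otherwise. Then
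$$G_b(\xi)=\tau\,\mathsf P\Big[\phi(X)\,\frac1{2b}\int_{-b}^bg(\xi^\top\phi(X)+t,X)\,dt\Big].$$

*Part (i).* If $0<|a-f_L^*(x)|\le\mathfrak b/2$, Assumptions 1–3 give $g(a,x)/\{a-f_L^*(x)\}\in[c,C]$. Put $z=(\xi-\xi^*)^\top\phi(x)$ and $y=f_L^*(x)-\xi^{*\top}\phi(x)$. When $|y|\le\mathfrak b/4$, the inner average above equals $s(x)z+O(b+|y|)$ for some $s(x)\in[c,C]$. When $|y|>\mathfrak b/4$, the same holds with $s(x)=c$, because $g$ and $z$ are bounded. Thus
$$G_b(\xi)=\tau V(\xi-\xi^*)+O(b+\Delta),\qquad V=\mathsf P(s\phi\phi^\top).$$
By (2), we can choose $\tau$ and $\kappa$ so that the symmetric matrix $\tau V$ has eigenvalues in $[3\kappa,1]$. Both inequalities follow.

*Part (ii).* The score is bounded by $C/b$ and is supported on a set of $\mathsf P$-measure at most $Cb$. In a regular class, $g(\cdot,x)$ is $C$-Lipschitz on $\mathbb R$, which gives the second bound.

*Part (iii).* For $\xi_L,\xi_U$ in a fixed ball containing the targets, write $q_L=\xi_L^\top\phi$ and $q_U=\xi_U^\top\phi$. Let $\mathcal E$ be the expected pilot criterion minus its value at $(f_L^*,f_U^*)$. It equals the $\mathsf P$-integral of $\int|\mu^*-\alpha|e^*\,da$ over the symmetric difference of $[q_L,q_U]\cap[0,1]$ and $[f_L^*,f_U^*]$. In particular,
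$$\mathcal E\le C(|\xi_L-\xi_L^*|+|\xi_U-\xi_U^*|+\Delta).$$

Let $t=\min(|q_L-f_L^*|,\mathfrak b)$. If $q_L\le f_L^*\le q_U$, the symmetric difference contains $(f_L^*-t,f_L^*)$. Otherwise it contains $(f_L^*,f_L^*+t)$. By Assumption 3 and the boundedness of $q_L$, the inner integral is at least $c(q_L-f_L^*)^2$. The same argument applies to $q_U$. Using (2) and the boundedness of the approximation errors, we obtain
$$|\xi_L-\xi_L^*|^2+|\xi_U-\xi_U^*|^2\le C(\mathcal E+\Delta).$$

Let $\Xi$ be an $\eta_0$-net of the ball. By Chebyshev's inequality, with probability at least $1-C/n$ the criterion is within $\eta_0$ of its mean everywhere on $\Xi^2$. If $\Delta\le\eta_0$, the minimizer then has $\mathcal E\le C'\eta_0$, where $C'$ does not depend on $\eta_0$. Taking $\eta_0$ small finishes the proof. ∎

### A.2 Proof of Lemma 3.2

For a bounded complex function $F$, let $\Lambda(F)=\prod\{1+F(O)/n\}$, the product being over the points of the process. The generating functional of a Poisson process gives
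$$E\Lambda(F)=\exp(\mathsf PF),\qquad E|\Lambda(F)|^2=\exp(2\,\mathrm{Re}\,\mathsf PF+\mathsf P|F|^2/n).$$
The first claim follows with $T=\mathrm{Im}\,\Lambda(\mathrm i\lambda H_b)$.

For the second, let $J\ge0$ be the smallest integer with $2^J\ge(nb^3)^{-1/2}$. Put
$$F_j=\lambda(H_{2^jb}-H_{2^{j+1}b})\quad(0\le j<J),\qquad F_J=\lambda H_{2^Jb},\qquad y_j=\mathsf PF_j .$$
Then $\sum_{j\le J}y_j=\lambda\mathsf PH_b$ and $\|F_j\|_{L_2(\mathsf P)}\le Cb^{-3/2}2^{-j/2}$. Moreover, $|y_j|\le C_12^j$ for $j<J$.

Choose an integer $q>3C_1$ with $\sum_{j\ge0}(3C_1/q)^{q2^j}\le\eta/2$, and let $k_j=q2^j$. For $j<J$, draw $\zeta_j$ independently and uniformly on the circle $|\zeta|=2^{j-J}$. Define
$$Z=\Lambda(F)\prod_{j<J}\sum_{l=0}^{k_j}\zeta_j^{-l},\qquad F=\mathrm iF_J+\mathrm i\sum_{j<J}\zeta_jF_j,\qquad T=\mathrm{Im}\,Z .$$

*Bias.* Since $E\{\zeta_j^{-l}\exp(\zeta_jz)\}=z^l/l!$,
$$EZ=\exp(\mathrm iy_J)\prod_{j<J}\sum_{l=0}^{k_j}\frac{(\mathrm iy_j)^l}{l!}.$$
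The $j$th sum differs from $\exp(\mathrm iy_j)$, which has modulus one, by at most $|y_j|^{k_j+1}/(k_j+1)!\le(3C_1/q)^{k_j}$. Hence
$$|EZ-\exp(\mathrm i\lambda\mathsf PH_b)|\le\exp(\eta/2)-1\le\eta.$$

*Second moment.* For every value of the $\zeta_j$, we have $\mathrm{Re}\,\mathsf PF\le C_12^J$ and
$$\frac{\mathsf P|F|^2}n\le\frac C{nb^3}\Big(\sum_{j\le J}2^{j-J}2^{-j/2}\Big)^2\le\frac{C\,2^{-J}}{nb^3}\le C2^J .$$
The remaining factor satisfies
$$\prod_{j<J}\Big|\sum_{l=0}^{k_j}\zeta_j^{-l}\Big|\le\prod_{j<J}2^{1+q2^j(J-j)}\le2^{J+2q2^J}.$$
Thus $E|Z|^2\le\exp(C2^J)$, and $2^J\le1+2(nb^3)^{-1/2}$. ∎

### A.3 Proof of Theorem 2

The estimator is clipped, so we may ignore the exponentially unlikely shortage of observations. The tuning gives
$$K^\nu\sim(3^{-d}C_\star^3/4)^{-\nu/2}\log N.$$
For large $N$, therefore, $K\ge2$, $\ell_0<\bar\ell$, $\ell_0\le C\log K$ and $1/n\le\epsilon^2$. Constants in Steps 1 and 2 do not depend on $C_\star$. Cubes that miss $\mathcal X$ do not affect the estimator, and we omit them.

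*Step 1: an ideal algorithm.* Consider Algorithm 1 with each fair sign replaced by a sign of mean $ET/2$, computed at the current $\xi_\ell$. This mean always lies in $[-1,1]$, by Lemma 3.2. Write $E^\circ$ for expectation under this ideal algorithm.

Say that level $\ell$ is *in range* if $|\xi_\ell-\xi^*|\le\delta_\ell$ and $C_1\Delta\le\kappa\delta_\ell/2$. Say that it *fails* if it is in range and $|\widehat G_\ell-G_{b_\ell}(\xi_\ell)|>\kappa\delta_\ell$. Let $p_\ell$ be the probability of failure.

At a level in range, Lemma 3.1(i) gives $|G_{b_\ell}(\xi_\ell)|\le2\delta_\ell$, so the projection does not increase the error of $\widehat G_\ell$. If the level does not fail, then
$$|\xi_{\ell-1}-\xi^*|\le(1-3\kappa+\kappa+\kappa)\delta_\ell=\delta_{\ell-1}.$$

Suppose the pilot is within $\mathfrak b/16\le\delta_{\bar\ell}$ of $\xi^*$. The contraction continues until the first level $\ell$ that fails or has $C_1\Delta>\kappa\delta_\ell/2$. From there the remaining steps have total length at most $C\delta_\ell$. In every case, including $\Delta>\eta_0$ or an inaccurate pilot, the iterates are bounded by $C$. With Lemma 3.1(iii), this gives, for $t\in\{1,2\}$ and every $i$,
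$$E^\circ|\xi_i-\xi^*|^t\le C\Big(\delta_i^t+\Delta^t+n^{-1}+\sum_\ell p_\ell\delta_\ell^t\Big).$$

For $\ell>\ell_0$, Chebyshev's inequality gives
$$p_\ell\le\frac{C\ell^2}{n\delta_\ell^3}=C\ell^2K^2(\epsilon/\delta_\ell)^3 .$$
At these levels $K^2\epsilon/\delta_\ell\le1$. They therefore contribute at most $C\epsilon$ to the sum when $t=1$, and at most $CK^2\epsilon^2$ when $t=2$.

For $\ell\le\ell_0$, Hoeffding's inequality shows that all $D$ sign averages are within $\eta$ of their means, except with probability $2D\exp(-\ell)$. Each $2\bar\sigma$ is then within $3\eta$ of the corresponding sine. At a level in range, the argument of that sine lies in $[-1,1]$. Since $\arcsin$ is $2$-Lipschitz on $[-\sin1,\sin1]$, the error of $\widehat G_\ell$ is at most $12\sqrt D\eta\delta_\ell=\kappa\delta_\ell$. Hence $p_\ell\le2D\exp(-\ell)$. Because $\delta_\ell\le(4/3)^\ell\epsilon$, these levels contribute at most $C\epsilon^t$.

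We conclude that
$$E^\circ|\xi_0-\xi^*|\le C(\epsilon+\Delta),\qquad E^\circ|\xi_{\ell_0}-\xi^*|^2\le C(K^4\epsilon^2+\Delta^2). \tag{3}$$

*Step 2: the actual algorithm.* The vector $\xi_{\ell_0}$ has the same distribution in both algorithms. Condition on it and on all the fair signs. This determines the later iterates and leaves the statistics $T$ independent. The conditional mean of $W$ is therefore $\prod(1+\sigma ET/2)$, which is the likelihood ratio of the ideal signs to the fair signs. Consequently,
$$E\widehat\xi=E^\circ\xi_0,\qquad |E\widehat\xi-\xi^*|\le C(\epsilon+\Delta). \tag{4}$$

Level $\ell\le\ell_0$ uses at most $C\ell$ statistics. Each comes from a subsample of size $n'\ge cn/\ell^3$, so
$$(n'b_\ell^3)^{-1/2}\le CK\ell^{3/2}(1-\kappa)^{3\ell/2}.$$
Since $(1+\sigma T/2)^2\le2+T^2$, Lemmas 3.1(ii) and 3.2 give, under the same conditioning,
$$\log E(W^2\mid\cdot)\le C\sum_{\ell\le\ell_0}\ell\Big[1+\big\{K\ell^{3/2}(1-\kappa)^{3\ell/2}\big\}^\nu\Big]\le C(\ell_0^2+K^\nu)\le CK^\nu .$$
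Also $|\xi_0-\xi_{\ell_0}|\le CK^2\epsilon$. Together with (3), this yields
$$E|\widehat\xi-\xi^*|^2\le C\Delta^2+\epsilon^2\exp(CK^\nu)\le C\Delta^2+\epsilon^2h^{-d}, \tag{5}$$
where the last inequality holds once $C_\star$ is large enough.

*Step 3: averaging.* Write $\int v_L\widehat f_L\,dP_X=\sum_ja_j^\top\widehat\xi_j$, where $a_j=\int_{Q_j}v_L\phi_j\,dP_X$ and $|a_j|\le\bar ph^d$. By (1) and (4), its bias for $\int v_Lf_L^*\,dP_X$ is at most $Ch^d\sum_j(\epsilon+\Delta_j)\le C\epsilon$. By independence across cubes, (1) and (5), its variance is at most
$$Ch^{2d}\sum_j(\Delta_j^2+\epsilon^2h^{-d})\le C\Big(h^d\sum_j\Delta_j\Big)^2+C\epsilon^2\le C\epsilon^2 .$$
Replacing $P_X$ by the reserved sample adds mean squared error at most
$$\frac CN\,E\int\widehat f_L^2\,dP_X\le\frac CN(1+\epsilon^2h^{-d})\le C\epsilon^2.$$
The same bounds hold for the upper endpoint, and the triangle inequality completes the proof. ∎

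### A.4 Tools for the Lower Bounds

All our examples have the form
$$\mu^*(a,x)=\alpha-c_0\cos\big(2\pi\{a-S(a,x)\}\big). \tag{6}$$
Suppose that $S(\cdot,x)$ is smooth, vanishes at $0$ and $1$, and satisfies $|S|\le0.01$ and $|\partial_aS|\le1/2$. Then $a\mapsto a-S(a,x)$ is an increasing bijection of $[0,1]$. The endpoints are the unique solutions of $a-S=1/4$ and $a-S=3/4$. We have $|\partial_a\mu^*|\le3\pi c_0<3$ everywhere. Within $0.1$ of an endpoint, $|\partial_a\mu^*|\ge\pi c_0\cos(0.3\pi)>c_0$. Thus Assumptions 2 and 3 hold.

**Lemma A.1.** *Fix the distribution of $(A,X)$. In (6), let $S$ be a polynomial in $u\in\mathbb R^M$ whose coefficients are bounded real functions of $(a,x)$. Let $\Pi_+$ and $\Pi_-$ be product priors on $[-U,U]^M$ whose corresponding marginals have equal moments up to order $k$. Let $\rho\ge2$.*

*Suppose that, for each $j$ and all values of the other coordinates in $[-U,U]$, changing $u_j$ from $0$ to a complex number of modulus $\rho U$ changes $S$ by at most $\bar s\le1$, and only on a set of probability at most $p$. Then the two mixture distributions of the sample satisfy*
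$$\mathrm{TV}\le M\rho^{-k}\exp(CNp\bar s^2).$$

*Proof.* Change the marginals one at a time. By convexity, it suffices to bound each change with the other coordinates held fixed. Let $\mu_z$ be (6) at $u_j=z$. Let $\mathcal L_z$ be the likelihood ratio of the sample relative to $z=0$. It is an entire function of $z$.

For $|z|=\rho U$, we have $|\mu_z-\mu_0|\le C\bar s$ and $\mu_0(1-\mu_0)\ge c_0^2$. Hence
$$E_0|\mathcal L_z|^2=\Big\{1+E\frac{|\mu_z-\mu_0|^2}{\mu_0(1-\mu_0)}\Big\}^N\le\exp(CNp\bar s^2).$$
By Cauchy's formula, the $l$th Taylor coefficient of $\mathcal L_z$ has $L_1$ norm at most $(\rho U)^{-l}\exp(CNp\bar s^2)$. The terms with $l\le k$ cancel between the two priors. The others contribute at most $\sum_{l>k}\rho^{-l}\exp(CNp\bar s^2)$ to the total variation, and $\sum_{l>k}\rho^{-l}\le\rho^{-k}$. ∎

We combine this with the usual reduction to testing. Suppose $\mathrm{TV}\to0$. Suppose also that, with $\Pi_\pm$-probability tending to one, the distribution lies in the class and $\pm(\theta-\theta_0)\ge t$. The test $1\{\widehat\theta>\theta_0\}$ has total error at least $1-o(1)$. Hence $|\widehat\theta-\theta|\ge t$ with probability at least $1/2-o(1)$ for some member of the class.

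**Lemma A.2.** *For every odd $k$ there are symmetric distributions $\pi_+$ and $\pi_-$, on the even and odd integers of $[-3k,3k]$ respectively, with equal moments up to order $k$ and second moments at most $600$.*

*Proof.* The function $q(u)=u^{-1}\cos\{k\arccos(u/3k)\}$ is an even polynomial of degree $k-1$. It satisfies $|q(0)|=1/3$, and $|q(u)|\le1/|u|$ on $[-3k,3k]$. Define a probability mass function on the integers in this range by
$$p(u)\propto\binom{6k}{3k+u}q(u)^4 .$$
An alternating binomial sum of order $6k$ annihilates polynomials of smaller degree. Therefore $\sum_u(-1)^up(u)u^l=0$ for $0\le l\le k$. So each parity has mass $1/2$, and the two conditional distributions have equal moments up to order $k$. Finally, $p(u)\le p(u)/p(0)\le81u^{-4}$ for $u\ne0$. Their second moments are thus at most $324\sum_{u\ge1}u^{-2}<600$. ∎

Lastly, let $\psi\in C_c^\infty(\mathbb R^d)$ and $\psi_j(x)=\psi\{(x-x_j)/h\}$. Since $\|\nabla_y^r\psi_j\|_1\le Ch^d\min(1,|y|/h)^r$, we have
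$$\Big\|\nabla_y^r\Big(\text{constant}+\sum_jt_j\psi_j\Big)\Big\|_1\le C(|y|/h)^\beta\,h^d\sum_j|t_j|. \tag{7}$$
For $\beta\le1$, (7) also holds when $\psi$ is the indicator of a cube, because then $\|\nabla_y^r\psi_j\|_1\le Ch^d\min(1,|y|/h)$.

Below, $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-1,1]$, vanishes outside $[-3,3]$, and has $|\chi'|\le1$.

### A.5 Proof of Theorem 1(a), (b) and Remark 2

Let $k$ be the odd integer in $[2\log N,2\log N+2)$. Set
$$1/h=\lceil(N\log^2N)^{1/(3\beta+d)}\rceil,\qquad \epsilon=c_1h^\beta,\qquad \delta=20k\epsilon,$$
where $c_1$ is a small constant. Take a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. Center $\psi_j$ in $Q_j$.

For $x\in Q_j$, put $t=\epsilon\psi_j(x)$ and
$$S(a,x)=tu_j\,\chi\Big(\frac{a-1/4}\delta\Big)+\Big\{tu_j+\frac t{20}\cos\frac{\pi(a-3/4)}t\Big\}\chi\Big(\frac{a-3/4}\delta\Big),$$
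with $S=0$ when $t=0$. For $|u_j|\le3k$ and large $N$, the two terms have disjoint supports, and
$$|\partial_aS|\le\frac{3k+1}{20k}+\frac\pi{20}<\frac12.$$
The conditions following (6) therefore hold.

Let $\varsigma\in(0,1/20)$ solve $20\varsigma=\cos(\pi\varsigma)$. For integer $u$, the equation $y=u+\cos(\pi y)/20$ is solved by $y=u+(-1)^u\varsigma$. For integer $u_j$, substitution thus gives
$$f_L^*=\frac14+\epsilon\sum_ju_j\psi_j,\qquad f_U^*-f_L^*=\frac12+\varsigma\epsilon\sum_j(-1)^{u_j}\psi_j. \tag{8}$$

Fix signs $s_j$. Under $\Pi_\pm$, draw the $u_j$ independently from $\pi_{\pm s_j}$. By Lemma A.2 and Chebyshev's inequality, $h^d\sum_j|u_j|\le26$ with probability tending to one. On that event, (7) gives Assumption 4 if $c_1$ is small.

Apply Lemma A.1 with $M=h^{-d}\le N$, $U=3k$, $\rho=8$, $\bar s=24k\epsilon$ and $p\le Ck\epsilon h^d$. The bound on $p$ holds for any covariate density bounded by $2^d$. Since $Nh^d\epsilon^3k^2\le9c_1^3$, a small $c_1$ gives
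$$\mathrm{TV}\le N8^{-k}\exp(CNh^d\epsilon^3k^3)\le N\exp(-k)\to0 .$$

*Part (a).* Let $X$ be uniform. After the reflection $a\mapsto1-a$ if necessary, we may assume $\|v_U\|_1>0$. Let $s_j$ be the sign of $\int v_U\psi_j$, with ties broken arbitrarily. By (8), under $\Pi_\pm$,
$$\theta_v=\int\frac{v_L+3v_U}4+\epsilon\sum_ju_j\int(v_L+v_U)\psi_j\pm\varsigma\epsilon\sum_j\Big|\int v_U\psi_j\Big| .$$
The middle term has mean zero and variance at most $C\epsilon^2h^d=o(\epsilon^2)$. The last sum tends to $\|\psi\|_1\|v_U\|_1>0$. This is clear for continuous $v_U$, and it follows in general because the sum and its limit are both $1$-Lipschitz in $v_U\in L_1$. The testing reduction now applies with separation $c\epsilon\asymp\varrho_N$.

*Part (b).* Take all $s_j=+1$. Let $X$ be uniform on the union of the central subcubes of side $h/2$. Its density is $2^d$ on that union, and its coordinates are independent. For $t\le1$, each coordinate gives mass at least $t/2$ to any interval of radius $t$ centered in its support. So Assumption 5 holds.

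On the support $\sum_j\psi_j=1$, and (8) gives the constant width $1/2\pm\varsigma\epsilon$. The testing reduction proves the bound. If $\beta\le1$, we may instead take $\psi_j=1_{Q_j}$ and let $X$ be uniform on $[0,1]^d$. ∎

*Remark 2.* Use the covariate distribution with gaps, on which $t=\epsilon$. Replace the ripple amplitude $t/20$ by $\epsilon^s/20$, and take $\delta=20(k\epsilon)^{1/s}$. The first $s$ derivatives of $S$, and hence of $\mu^*$, are then bounded by a constant.

The width is $1/2\pm\varsigma\epsilon$, where now $20\varsigma=\epsilon^{s-1}\cos(\pi\varsigma)$. The separation therefore has order $\epsilon^s$. Lemma A.1 gives $\mathrm{TV}\to0$ provided that $Nh^d(k\epsilon)^{2+1/s}\le ck$. With $\epsilon=c_1h^\beta$, this permits $\epsilon\asymp(N\log^{1+1/s}N)^{-1/(2+1/s+d/\beta)}$. ∎

### A.6 Proof of Theorem 1(c)

To keep the width constant on the whole cube, we let the bumps overlap. The hypothesis must then be recognizable from a weighted average of several shifts. Choosing the shifts in general position makes this possible with polynomials whose degree does not grow with $k$.

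**Lemma A.3.** *Fix $m\ge2$ and $k\ge1$, and let $\Sigma$ be the probability simplex in $\mathbb R^m$. For each $l=1,\dots,m$, there are finitely supported distributions $\pi_{l,+}$ and $\pi_{l,-}$ on $[-1,1]$ with equal moments up to order $k$. There are also $\eta_1>0$ and a finite sum*
$$Z(\lambda,t;u)=\sum_i\vartheta_i(\lambda,t)\,q_i(u_{l_i}),$$
*where each $q_i$ is a polynomial of degree less than $m$, and $\vartheta_i\in C_c^\infty(\mathbb R^{m+1})$ is supported in $\{\lambda_{l_i}>0\}$. These can be chosen so that $Z(\lambda,t;u)=\pm1$ whenever $\lambda\in\Sigma$, $u\in\prod_l\operatorname{supp}\pi_{l,\pm}$ and $|t-\lambda^\top u|\le\eta_1$.*

*Proof.* Choose $m(k+2)$ numbers in $[-1,1]$ that are algebraically independent over $\mathbb Q$. Divide them into sets $V_1,\dots,V_m$ of size $k+2$. The divided difference on $V_l$ annihilates polynomials of degree at most $k$. Let $\pi_{l,\pm}$ be the normalized positive and negative parts of its weights. Their supports partition $V_l$, and their moments agree up to order $k$.

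Fix $(\lambda,t)\in\Sigma\times[-2,2]$, and let $\mathcal H=\{u\in\prod_lV_l:\lambda^\top u=t\}$. We claim that each coordinate $l$ with $\lambda_l>0$ takes at most $m$ values on $\mathcal H$.

To see this, select points of $\mathcal H$ one after another for as long as possible, requiring each to have a previously unseen value in some coordinate with $\lambda_l>0$. Suppose $m'$ points are selected. Their equations $\lambda^\top u=t$ form a triangular system. It expresses $m'$ of the chosen numbers through the others, over the field $\mathbb Q(\lambda,t)$. This field has transcendence degree at most $m$, because $\sum_l\lambda_l=1$. Comparing transcendence degrees gives
$$m(k+2)\le m+m(k+2)-m',$$
so $m'\le m$. When the selection stops, every value of the relevant coordinates has been seen. This proves the claim.

Choose $l$ with $\lambda_l>0$. By interpolation, some polynomial of degree less than $m$ equals $\pm1$ at those values of $u_l$ on $\mathcal H$ that lie in $\operatorname{supp}\pi_{l,\pm}$. Take an open ball around $(\lambda,t)$ on whose closure $\lambda_l'>0$ and $\lambda'^\top u\ne t'$ for all $u\in\prod_lV_l\setminus\mathcal H$.

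Finitely many such balls cover $\Sigma\times[-2,2]$. Let $\vartheta_i$ be a subordinate smooth partition of unity on this set, and let $q_i$ be the corresponding polynomials. Choose $\eta_1\le1$ smaller than the minimum of $|\lambda'^\top u-t'|$ over each closed ball and each $u$ outside the associated $\mathcal H$. Under the hypotheses of the lemma, every term with $\vartheta_i\ne0$ then has $u$ in its set $\mathcal H$. Hence $q_i(u_{l_i})=\pm1$ for all these terms, and $Z=\pm1$. ∎

We now prove part (c). We may assume $\gamma<\beta/(3\beta+d)$. Set
$$m=2^d,\qquad k=\lceil6m/\gamma\rceil,\qquad 1/h=\lceil N^{(1+\gamma)/(3\beta+d)}\rceil,\qquad\epsilon=c_1h^\beta .$$
Let $\psi_j(x)=\psi(x/h-j)$, $j\in\{0,\dots,1/h\}^d$, be a smooth nonnegative partition of unity on $[0,1]^d$, with $\psi$ supported in $(-1,1)^d$. Color $j$ by $j\bmod2$, which gives $m$ colors. Under $\Pi_\pm$, draw the $u_j$ independently, using $\pi_{l,\pm}$ for color $l$.

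At any $x$, at most one bump of each color is positive. Let $\lambda_l(x)$ be its value and $u_l(x)$ its coefficient. If color $l$ has no such bump, set $\lambda_l(x)=0$. The value of $u_l(x)$ is then immaterial, and we take any point of $\operatorname{supp}\pi_{l,\pm}$. Define
$$S(a,x)=\epsilon\,\lambda(x)^\top u(x)\Big\{\chi\Big(\frac{a-1/4}{8\epsilon}\Big)+\chi\Big(\frac{a-3/4}{8\epsilon}\Big)\Big\}+\eta_2\,\epsilon\,Z\Big(\lambda(x),\frac{a-3/4}\epsilon;u(x)\Big).$$
We have $|\partial_aS|\le1/8+C\eta_2$. For a small constant $\eta_2\le\eta_1$ and large $N$, the conditions following (6) hold. Lemma A.3 and substitution give
$$f_L^*=\frac14+\epsilon\sum_ju_j\psi_j,\qquad f_U^*-f_L^*=\frac12\pm\eta_2\epsilon\quad\text{on all of }[0,1]^d .$$
Assumption 4 follows from (7) for small $c_1$.

The function $S(\cdot,x)$ depends on $u_j$ only where $\psi_j(x)>0$, and it has degree less than $m$ in $u_j$. Apply Lemma A.1 with
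$$U=1,\qquad\rho=N^{\gamma/(2m)},\qquad\bar s=C\epsilon N^{\gamma/2}\le1,\qquad p\le C\epsilon h^d,\qquad M\le CN^2 .$$
Here $Np\bar s^2\le C$ and $\rho^{-k}\le N^{-3}$, so $\mathrm{TV}\le C/N$. The separation is $\eta_2\epsilon\ge cN^{-\beta/(3\beta+d)-\gamma}$, and the testing reduction completes the proof. ∎
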